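# Erasing Quadratic Features Without Backfiring

Claude

*Autonomous unpublished manuscript*

## Abstract

QLEACE removes all quadratically available information about a concept, but it can backfire and make the concept easier to predict. We ask how cheaply this information can be removed by a *safe* eraser: one that never helps a polynomial predictor of any degree on any dataset. We characterize the safe erasers and reduce the least-squares problem to a convex program, which we solve in closed form for two standardized classes.

Safe deterministic erasers must be affine, and randomness improves on them by an unbounded factor. For $k$ generic classes in high dimension, the best deterministic eraser retains a fraction $\Theta(1/k)$ of the variance, and the best random affine augmentation retains $(2+o(1))/\sqrt k$. Input-dependent Gaussian noise retains one half for every $k$, and one half is optimal as $k$ grows.

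## 1 Introduction

Concept erasure edits a representation so that some family of predictors cannot recover a label. LEACE (Belrose et al., 2023) does this for linear predictors by applying one affine map to every point. A polynomial composed with an affine map is a polynomial of no greater degree, so the edit cannot help a higher-degree predictor either.

Quirke and Belrose (2025) show that this second property can be lost at the next order. Their QLEACE equalizes class covariances using a different affine map for each class, as does the steering method of Singh et al. (2024). Networks trained on its output sometimes do better than on the original data, an effect they name **backfiring**. Their remedy, ALF-QLEACE, uses a single projection and gives up exactness. Covariance-aware fair PCA (Olfat and Aswani, 2019; Kleindessner et al., 2023) and the CovMatch step of Avitan et al. (2026) also use deterministic projections to reduce covariance differences.

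Other work uses learned nonlinear maps (Akbari et al., 2026; Avitan et al., 2026), randomized preprocessing (Calmon et al., 2017), or group-blind transport (Zhou and Marecek, 2023). Ignoring the label rules out injecting Shannon information. It does not stop a nonlinear map from moving information down to a lower polynomial degree.

We ask for the least-squares optimum among exact quadratic erasers that cannot backfire at any degree. The answer depends sharply on the randomness allowed. For $k$ generic classes, Theorem 3.1 gives the following.

| Safe erasers | Best fraction of variance retained |
|---|---|
| Deterministic | $\Theta(1/k)$ |
| Random affine | $(2+o(1))/\sqrt k$ |
| All | $1/2+o(1)$ |

The first row limits every attempt to make the projection methods above exact. The last row is achieved by halving each input and adding noise whose covariance depends on that input. It is also the best possible for label-free erasers fitted only from class means and covariances.

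## 2 Erasing Moments via Positive Maps

Let $X\in\mathbb R^d$ have label $Z\in\{1,\dots,k\}$, where $k\ge2$ and every class has positive probability. A **dataset** is such a joint law with finite support. An **eraser** draws $X'\in\mathbb R^d$ from a distribution that depends on $(x,z)$ and has all moments finite. Its **cost** is $\mathbb E\|X'-X\|^2$. It is **exact** for $(X,Z)$ if the classes of $X'$ have equal means and covariances.

Write $L_N(X)$ for the infimum of the cross-entropy loss over predictors whose logits are polynomials of degree at most $N$. By Quirke and Belrose (2025, Theorems 2.2 and 2.3), $L_N(X)$ equals the entropy $H(Z)$ exactly when the class-conditional moments agree up to order $N$.

**Definition 2.1 (Safe Eraser).** An eraser is **safe** if $L_N(X')\ge L_N(X)$ for every dataset and every $N\ge1$.

The eraser stays fixed while the dataset varies, so safety covers its reuse on new data.

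### 2.1 Which Erasers Are Safe

**Theorem 2.2 (Degree Preservation).** *An eraser is safe if and only if, for every polynomial $p$, the function $\mathbb E[p(X')\mid X=x,Z=z]$ is independent of $z$ and is a polynomial in $x$ of degree at most $\deg p$. In particular, the safe deterministic erasers are the affine maps of $x$.*

*Proof.* Suppose the condition holds, and let $\eta$ be a predictor of degree $N$. Then $x\mapsto\mathbb E[\eta(X')\mid x]$ has degree at most $N$. By Jensen's inequality, its loss on $X$ is at most that of $\eta$ on $X'$.

Conversely, let the eraser be safe, let $\deg p=N\ge1$, and put $g_z(x)=\mathbb E[p(X')\mid x,z]$. Take finitely supported laws $\nu,\nu'$ whose moments agree up to order $N$. Give class $z$ the law $\nu$ and all other classes the law $\nu'$. Then $L_N(X)=H(Z)$, so $L_N(X')=H(Z)$. Hence $\int g_z\,d\nu=\int g_{z'}\,d\nu'$ for $z'\ne z$. Taking $\nu=\nu'=\delta_x$ shows that $g_z=g$ is independent of $z$.

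Every finitely supported signed measure that annihilates the polynomials of degree at most $N$ is a multiple of some such $\nu-\nu'$, so it annihilates $g$. Choose interpolation nodes $x_i$ for this polynomial space, with Lagrange basis $\ell_i$. The measure $\delta_x-\sum_i\ell_i(x)\delta_{x_i}$ then gives $g(x)=\sum_i g(x_i)\ell_i(x)$.

For the last claim, take $p$ to be a coordinate. ∎

Degree-preserving kernels are familiar from polynomial processes (Cuchiero et al., 2012). They include every **augmentation** $X'=PX+b$, where $(P,b)$ is random and independent of $(X,Z)$.

### 2.2 Least-Squares Safe Erasure

Assume $\mathbb EX=0$ and $\Sigma=\operatorname{Cov}(X)\succ0$, and let $\mu_z,\Sigma_z$ be the class means and covariances. Put $\hat x=(1,x)$, $M_z=\mathbb E[\hat X\hat X^\top\mid Z=z]$ and $M=\mathbb E\hat X\hat X^\top$. A linear map between spaces of symmetric matrices is **positive** if it preserves positive semidefiniteness.

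**Theorem 2.3 (Safe Quadratic Erasure).** *The least cost of an exact safe eraser is the minimum of*
$$\operatorname{tr}\big[(A-I)\Sigma(A-I)^\top\big]+\operatorname{tr}C(M)\tag{1}$$
*over matrices $A$ and positive maps $C:\mathrm{Sym}_{d+1}\to\mathrm{Sym}_d$ for which $A\mu_z$ and $A\Sigma_zA^\top+C(M_z)$ are independent of $z$. It is attained by*
$$X'=AX+C(\hat X\hat X^\top)^{1/2}\xi,\tag{2}$$
*where $\xi\sim\mathcal N(0,I)$ is independent of $(X,Z)$.*

*Proof.* A safe eraser has conditional mean $Ax+b$. Its conditional covariance is quadratic in $x$, so it equals $C(\hat x\hat x^\top)$ for a linear map $C$. Multiples of the vectors $\hat x$ are dense in $\mathbb R^{d+1}$, so $C$ is positive. The law of total covariance gives the constraints, and the cost is (1) plus $\|b\|^2$.

Conversely, Wick's formula shows that the conditional moments of (2) of order $n$ have degree at most $n$ in $x$. Hence (2) is safe. The minimum is attained because $\Sigma,M\succ0$ make the sublevel sets compact. ∎

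The program is convex in $A$ and the conditional second moment $\Phi(x)=\mathbb E[X'X'^\top\mid x]$, since its only nonlinear constraint is then $\Phi(x)\succeq Axx^\top A^\top$. The eraser (2) never reads the label, so it injects no Shannon information either.

The same optimum arises from a different requirement.

**Proposition 2.4 (Erasers Fitted From Moments).** *Suppose every $\Sigma_z\succ0$. If an eraser ignores the label and is exact on every dataset with class moments $(\mu_z,\Sigma_z)$, then its cost is at least the minimum of (1).*

*Proof.* Let $g(x)=\mathbb E[p(X')\mid x]$ with $\deg p\le2$. Holding the other classes fixed shows that $g$ has the same integral under all finitely supported laws with moment matrix $M_1$.

Let $\nu,\nu'$ be finitely supported laws with a common moment matrix $M'$. For small $t>0$, the matrix $(M_1-tM')/(1-t)$ is positive definite with corner entry $1$. It is therefore the moment matrix of a finitely supported law $\nu_0$. Comparing $(1-t)\nu_0+t\nu$ with $(1-t)\nu_0+t\nu'$ gives $\int g\,d\nu=\int g\,d\nu'$. As in Theorem 2.2, $g$ is quadratic.

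The inequality $\mathbb E[X_i'\mid x]^2\le\mathbb E[X_i'^2\mid x]$ now forces the conditional mean to be affine, and the proof of Theorem 2.3 applies. ∎

From here on the data are **standardized**: $\mu_z=0$ and $\Sigma=I$, as after LEACE and whitening on its range. Put $\mathcal D=\operatorname{span}\{\Sigma_z-I\}$. Since $M_z=\operatorname{diag}(1,\Sigma_z)$, we may restrict $C$ to $\mathrm{Sym}_d$. The problem becomes
$$\text{minimize }\operatorname{tr}Q,\quad Q=(A-I)(A-I)^\top+C(I),\qquad\text{subject to }ADA^\top+C(D)=0\ \text{ for }D\in\mathcal D.\tag{3}$$

For augmentations, one minimizes $\mathbb E\|P-I\|_F^2$ subject to $\mathbb E[PDP^\top]=0$ on $\mathcal D$. This is a semidefinite program in the first two moments of $P$, and any solution is realized by a Gaussian $P$.

Call $1-\text{cost}/d$ the **retention**, so that the identity retains $1$ and the zero map retains $0$. Let
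$$\rho_{\rm det}\le\rho_{\rm aug}\le\rho_{\rm safe}$$
be the best retentions of exact affine maps, exact augmentations and exact safe erasers.

**Lemma 2.5 (Deterministic Erasers).** *The number $d\rho_{\rm det}$ is the largest dimension of a subspace on which all the quadratic forms in $\mathcal D$ vanish.*

*Proof.* When $C=0$, the constraint says that the row space of $A$ is such a subspace. Also $\|A-I\|_F^2\ge\dim\ker A$, with equality for an orthogonal projection. ∎

An exact safe eraser also equalizes covariances extrapolated beyond the observed classes. This gives a lower bound on its error.

**Lemma 2.6 (Extrapolation Bound).** *If $(A,C)$ is feasible for (3), $D\in\mathcal D$ and $I+D\succ0$, then $Q\succeq I-(I+D)^{-1}$.*

*Proof.* Put $S=I+D$. The constraint gives $AA^\top+C(I)=ASA^\top+C(S)\succeq ASA^\top$. Hence
$$Q\succeq I-S^{-1}+(A-S^{-1})S(A-S^{-1})^\top.\qquad∎$$

### 2.3 Two Classes in Closed Form

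Work in an eigenbasis of $\Delta=\Sigma_1-\Sigma_2$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Suppose $\lambda_1>0>\lambda_d$. Put $i^*=d$ if $\lambda_i\ge0$ and $i^*=1$ otherwise, and let $\gamma_i=|\lambda_i/\lambda_{i^*}|$.

**Theorem 2.7 (Binary Erasure).** *For independent uniform signs $\xi_i$, the augmentation*
$$X_i'=\frac{X_i+\sqrt{\gamma_i}\,\xi_iX_{i^*}}{1+\gamma_i}$$
*is exact and has cost $\sum_i\gamma_i/(1+\gamma_i)$. No exact safe eraser costs less.*

*Proof.* The class means remain zero. The new covariance difference is diagonal, with entries $(\lambda_i+\gamma_i\lambda_{i^*})/(1+\gamma_i)^2=0$. Coordinate $i$ costs $(\gamma_i^2+\gamma_i)/(1+\gamma_i)^2=\gamma_i/(1+\gamma_i)$.

For optimality, apply Lemma 2.6 to $t\Delta$. Let $t\uparrow1/|\lambda_d|$ when $\lambda_i\ge0$, and $t\downarrow-1/\lambda_1$ otherwise. This gives $Q_{ii}\ge\gamma_i/(1+\gamma_i)$. ∎

If $\Delta$ is semidefinite, letting $t\to\pm\infty$ shows that projecting onto its kernel is optimal.

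By Lemma 2.5, the deterministic cost is $\max(n_+,n_-)$, where $n_\pm$ count the positive and negative eigenvalues. For a spectrum proportional to $(d-1,-1,\dots,-1)$, every exact affine map costs at least $d-1$. The augmentation costs less than $2$.

### 2.4 Correlations on a Graph

The problem also has an exact answer when the classes differ only in selected correlations. Let $G$ be a graph on the coordinates, with independence number $\alpha(G)$ and Lovász number $\vartheta(G)$. Write $E_{ij}$ for the matrix units.

**Theorem 2.8 (Graph Erasure).** *If $\mathcal D=\operatorname{span}\{E_{ij}+E_{ji}:ij\text{ is an edge of }G\}$, then*
$$d\rho_{\rm det}=\alpha(G),\qquad d\rho_{\rm aug}=d\rho_{\rm safe}=\vartheta(G).$$

*Proof.* See Appendix A.1. ∎

Related encodings of graphs as matrix spaces appear in Duan et al. (2013) and Bei et al. (2021). Here the semidefinite relaxation is itself an eraser, and it is optimal among all safe ones.

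## 3 Results for Generic Classes

Augmentations were optimal in both cases above. For many generic classes they are far from optimal.

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. Take $k$ equally likely centered classes with
$$\Sigma_z=I+\varepsilon(G_z-\bar G),\qquad0<\varepsilon<1/4,$$
where the $G_z$ are independent GOE matrices with average $\bar G$. With high probability these covariances are positive definite. The space $\mathcal D$ is spanned by $m=k-1$ independent GOE matrices $D_1,\dots,D_m$, so it is a uniformly random $m$-dimensional subspace of $\mathrm{Sym}_d$.

**Theorem 3.1 (Three Rates).** *Fix $k\ge2$ and let $d\to\infty$. With probability tending to one, and up to additive errors $o(1)$,*
$$\begin{aligned}
\text{(a)}&&\frac1{2k-1}&\le\rho_{\rm det}\le\frac2{k+1},\\
\text{(b)}&&\frac2{\sqrt m+3}&\le\rho_{\rm aug}\le\frac2{\sqrt m}+\frac5{m^{2/3}},\\
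\text{(c)}&&\frac12&\le\rho_{\rm safe}\le\frac12+c_0k^{-2/7},
\end{aligned}$$
*where $c_0$ is an absolute constant.*

*Proof.* See Appendices A.2–A.5. ∎

**Deterministic erasure.** A subspace of dimension $r$ has $r(d-r)$ degrees of freedom and must satisfy $mr(r+1)/2$ equations. This dimension count gives the rate $1/k$.

**Augmentation.** Noise must cancel the covariance differences left in the signal, so it has to reverse the signs of the $D_j$. For noise of the form $WX$, this ability is governed by the most negative eigenvalue of $\sum_jD_j\otimes D_j$, which is about $-2\sqrt m$. The same constant appears for quantum expanders (Hastings, 2007). Lancien and Youssef (2023) obtain it for matrices with independent entries when $m$ grows polylogarithmically with $d$. We need fixed $m$, and prove a suitable bound.

**General safe erasure.** Positive maps need not have the form $Y\mapsto\mathbb E[WYW^\top]$ (Choi, 1975). We construct one that sends each $D_j$ to $-D_j/4$ and sends $I$ to nearly $I/4$. With $A=I/2$, the error matrix $Q$ is then close to $I/2$ in operator norm, so half of the variance is retained in every direction.

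The map is a truncated free Ornstein–Uhlenbeck operator with negative correlation. Truncating such operators by word length is an idea of Haagerup (1979) and De Cannière and Haagerup (1985). Collins et al. (2015) previously used free probability to construct positive maps on matrices.

**Comparison with QLEACE.** Whitening each class separately costs $O(\varepsilon^2d)$, so QLEACE retains $1-O(\varepsilon^2)$. The safe optimum does not depend on $\varepsilon$. For many generic classes, safety costs half of the variance however faint the class differences are.

## 4 Conclusion

Exact quadratic erasure is compatible with a guarantee against backfiring. For many generic classes, deterministic maps and affine augmentations obtain that guarantee by discarding almost everything. Input-dependent noise keeps half.

The guarantees concern the distribution of $(X',Z)$ and the best attainable loss. They do not address training speed, and we report no experiments. Theorem 3.1 fixes $k$ before $d$ grows, and leaves the leading constant in part (a) open.

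## A Safe Erasure Proofs

### A.1 Graph Erasure

If $x_ix_j$ vanishes on a subspace, then one of its two factors vanishes there identically. The coordinates that do not vanish identically thus form an independent set. Conversely, every independent set gives an admissible coordinate subspace. Lemma 2.5 yields $d\rho_{\rm det}=\alpha(G)$.

By Lovász (1979, Theorems 3 and 4), $\vartheta=\vartheta(G)$ has two certificates:

- a matrix $V\succeq0$ of trace one, vanishing on edges, with $\mathbf 1^\top V\mathbf 1=\vartheta$;
- a matrix $R\succeq\mathbf 1\mathbf 1^\top/\vartheta$ with unit diagonal, vanishing on distinct nonadjacent pairs.

By Cauchy–Schwarz, $\vartheta V\succeq(V\mathbf 1)(V\mathbf 1)^\top$. So there is a Gaussian vector $\xi$ with mean $V\mathbf 1$ and second moment $\vartheta V$. The augmentation $P=\operatorname{diag}(\xi)$ is exact and costs $d-2\vartheta+\vartheta=d-\vartheta$.

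For the converse, let $(A,C)$ be feasible. Draw $u\sim\mathcal N(0,R)$ and independent uniform signs $\sigma_i$. Put $x_i=\sigma_i|u_i|^{1/2}$ and $y_i=\operatorname{sgn}(u_i)x_i$. Averaging $y^\top C(xx^\top)y\ge0$ gives
$$0\le\sum_{i,j}\mathbb E|u_iu_j|\,C(E_{ii})_{jj}+\sum_{i\ne j}R_{ij}\,C(E_{ij}+E_{ji})_{ij}.$$
The first sum is at most $\operatorname{tr}C(I)$. On an edge, feasibility gives $C(E_{ij}+E_{ji})_{ij}=-A_{ii}A_{jj}-A_{ij}A_{ji}$. Since $|R_{ij}|\le1$,
$$\|A\|_F^2+\operatorname{tr}C(I)\ge\sum_{i,j}R_{ij}A_{ii}A_{jj}+\sum_{i\ne j}\big(A_{ij}^2+R_{ij}A_{ij}A_{ji}\big)\ge\frac{(\operatorname{tr}A)^2}{\vartheta}.$$
Hence $d-\operatorname{tr}Q\le2\operatorname{tr}A-(\operatorname{tr}A)^2/\vartheta\le\vartheta$. ∎

### A.2 Facts From Free Probability

Write $\tau_d=d^{-1}\operatorname{tr}$. Let $s_1,\dots,s_m$ be free standard semicircular elements, generating a C\*-algebra $\mathcal A$ with faithful trace $\tau$. Their Fock space representation gives $\|s_j\|=2$ and $\|\sum_js_j^2\|\le(\sqrt m+1)^2$.

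The Wick polynomials $U_w$ are indexed by words $w$ in $\{1,\dots,m\}$. Each is the product, over the maximal runs $j^n$ of $w$, of the $n$th orthonormal polynomial of the semicircle law evaluated at $s_j$. They have real coefficients and form an orthonormal basis of the noncommutative polynomials. We have $U_\emptyset=1$ and $U_j=s_j$, and taking adjoints reverses $w$.

We use four published results.

**(F1)** Almost surely, for every noncommutative polynomial $p$, both $\tau_d(p(D))\to\tau(p(s))$ and $\|p(D)\|\to\|p(s)\|$ (Schultz, 2005; Bandeira et al., 2023, Theorem 2.10).

**(F2)** $\|\sum_{|w|=n}c_wU_w\|\le(n+1)\|c\|_2$ (Bożejko, 1999).

**(F3)** For $t\in[-1,1]$, the linear map $\Gamma_t:U_w\mapsto t^{|w|}U_w$ preserves positivity (Bożejko et al., 1997, Theorem 2.11).

**(F4)** Free, centered, self-adjoint elements satisfy $\|\sum_ja_j\|\le\max_j\|a_j\|+2(\sum_j\tau(a_j^2))^{1/2}$ (Voiculescu, 1998).

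We work on the event in (F1). Let $\tilde D_0,\dots,\tilde D_m$ be the basis dual to $I,D_1,\dots,D_m$ within their span, under the inner product $\tau_d(YY')$. The Gram matrix tends to the identity, so $\tilde D_0=I+o(1)$ and $\tilde D_j=D_j+o(1)$ in operator norm.

### A.3 General Safe Erasers: Theorem 3.1(c)

**Lower bound.** Fix $0<r<1$ and $L\ge1$, and put $e=\sum_{n>L}(n+1)^2r^n$. Define
$$C_0(Y)=\sum_{|w|\le L}(-r)^{|w|}\,\tau_d\big(U_w(D)^\top Y\big)\,U_w(D).$$
Reversing words shows that $C_0$ preserves symmetry. We claim that, for all large $d$,
$$C_0(Y)\succeq-2e\,\tau_d(Y)I\qquad\text{for every }Y\succeq0.\tag{4}$$

For states $\varphi,\psi$ on $\mathcal A$, consider
$$K(\varphi,\psi)=\sum_w(-r)^{|w|}\varphi(U_w^*)\psi(U_w).$$
By (F2) and duality, every state satisfies $\sum_{|w|=n}|\varphi(U_w)|^2\le(n+1)^2$. So the series converges uniformly, $K$ is weak\* continuous in $\varphi$, and words longer than $L$ contribute at most $e$ in absolute value.

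If $\varphi=\tau(a\,\cdot)$ for a positive polynomial $a$ of trace one, then $K(\varphi,\psi)=\psi(\Gamma_{-r}a)\ge0$ by (F3). These states form a convex set. For self-adjoint $h$, the supremum of $\tau(p^*hp)/\tau(p^*p)$ over polynomials $p$ is the top of the spectrum of $h$, because $\tau$ is faithful. By Hahn–Banach, these states are therefore weak\* dense among all states. Thus $K\ge0$ everywhere, and its truncation at length $L$ is at least $-e$.

Suppose (4) fails for infinitely many $d$. By linearity it fails at rank one, so there are unit vectors $x_d,y_d$ with
$$\sum_{|w|\le L}(-r)^{|w|}\big(x_d^\top U_w(D)^\top x_d\big)\big(y_d^\top U_w(D)y_d\big)<-2e.$$
Pass to a subsequence on which $\varphi(p)=\lim x_d^\top p(D)x_d$ and $\psi(p)=\lim y_d^\top p(D)y_d$ exist for every polynomial. By (F1), these unital functionals are bounded by $\|p(s)\|$, so they extend to states on $\mathcal A$. Their truncated series is at most $-2e$, a contradiction. This proves (4).

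Orthonormality and (F1) give $C_0(I)=I+o(1)$ and $C_0(D_j)=-rD_j+o(1)$ in operator norm. To make the second relation exact, set
$$C_1(Y)=C_0(Y)-\sum_{j=1}^m\tau_d(\tilde D_jY)\big(C_0(D_j)+rD_j\big)+3e\,\tau_d(\tilde D_0Y)I.$$
For $Y\succeq0$, the sum has norm $o(1)\tau_d(Y)$, and the last term is $(3e+o(1))\tau_d(Y)I$, uniformly in $Y$. By (4), $C_1$ is positive for large $d$. It satisfies $C_1(D_j)=-rD_j$ exactly.

Hence $A=I/2$ and $C=C_1/(4r)$ are feasible, with
$$Q=\Big(\frac14+\frac{1+3e}{4r}\Big)I+o(1).$$
Taking $r$ close to $1$, and then $L$ large, proves the lower bound.

**Upper bound.** Put $\delta=m^{-2/7}$. The semicircle law gives mass of order $\delta^{3/2}$ to $[2-\delta,2]$. So there is a continuous $f\ge0$, vanishing below $2-\delta$, with $\tau(f(s_1))=1$ and $\|f\|_\infty=O(\delta^{-3/2})$.

For large $d$, Lemma 2.6 applies to $D_j/(2+\delta)$ and gives $Q\succeq D_j\big((2+\delta)I+D_j\big)^{-1}$. Therefore
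$$\tau_d\big(f(D_j)Q\big)\ge\frac{2-\delta}{4}\,\tau_d\big(f(D_j)\big)=\frac{2-\delta}4-o(1).$$

Let $F=m^{-1}\sum_jf(D_j)$. Apply (F4) to the elements $f(s_j)-1$, using $\tau(f(s_j)^2)\le\|f\|_\infty$. By (F1) and polynomial approximation,
$$\lim_d\|F\|\le1+O\big(\delta^{-3/2}m^{-1}+\delta^{-3/4}m^{-1/2}\big)=1+O(\delta).$$
Since $Q\succeq0$, every feasible pair has $\tau_d(Q)\ge\tau_d(FQ)/\|F\|\ge\frac12-O(\delta)-o(1)$. ∎

### A.4 Augmentations: Theorem 3.1(b)

**Lower bound.** Put $b=\sqrt m+1$ and fix $c>b/2$. We show that for large $d$ there is a random matrix $W$ with
$$\mathbb E[WD_jW^\top]=-D_j\ \text{ for all }j,\qquad\mathbb E\,\tau_d(WW^\top)\le c.\tag{5}$$
Here the $D_j$ are held fixed. Only second moments matter, so $W$ may be taken centered and Gaussian. Then $P=(I+W)/(1+c)$ is exact and retains at least $1/(1+c)$. Letting $c\downarrow b/2$ gives the bound.

Suppose (5) fails for infinitely many $d$. The tuples $(\mathbb E[WD_jW^\top])_j$ allowed by the trace bound form a compact convex set. Separating $(-D_j)_j$ from it gives symmetric matrices $\Lambda_j$ with
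$$\sum_j\tau_d(\Lambda_jD_j)>c\kappa,\qquad\kappa=\max\Big\{0,\,-\lambda_{\min}\Big(\sum_j\Lambda_j\otimes D_j\Big)\Big\}.$$

For large $d$ we have $\tilde D_0\pm\tilde D_i/3\succeq0$. Pair these matrices with the second tensor factor of $\kappa I+\sum_j\Lambda_j\otimes D_j\succeq0$. This gives $\kappa I\pm\Lambda_i/3\succeq0$. Thus $\kappa>0$, and we may rescale so that $\kappa=1$ and $\|\Lambda_j\|\le3$.

Along a subsequence, the joint moments of $(\Lambda_j,D_j)_j$ converge to those of bounded self-adjoint elements $(a_j,s_j')_j$ of a von Neumann algebra with faithful trace $\tau'$. The $s_j'$ are free semicircular, and $\sum_j\tau'(a_js_j')\ge c$.

The moments of $\sum_j\Lambda_j\otimes D_j$ converge to those of $y=\sum_ja_j\otimes s_j$, so $y\succeq-1$. The odd moments of $y$ vanish, so $\|y\|\le1$. For $t>1$, the element $g=(\mathrm{id}\otimes\tau)[(t-y)^{-1}]$ is positive and invertible.

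Put $y_n=(\mathrm{id}\otimes\tau)(y^n)$. Semicircular moments count noncrossing pairings, so
$$y_{n+2}=\sum_{i=0}^n\sum_ja_jy_ia_j\,y_{n-i}.$$
Summing the power series for $g$ gives the usual semicircular equation (compare Lehner, 1999):
$$t=g^{-1}+\sum_ja_jga_j.$$
By Cauchy–Schwarz and $\sum_js_j'^2\preceq b^2$,
$$2c\le2\sum_j\tau'(a_js_j')\le b\sum_j\tau'(a_jga_j)+b^{-1}\sum_j\tau'(s_j'g^{-1}s_j')\le bt.$$
Letting $t\downarrow1$ contradicts $c>b/2$.

**Upper bound.** Identify $T=\sum_jD_j\otimes D_j$ with the operator $P\mapsto\sum_jD_jPD_j$. Its mean over the GOE matrices is $\bar T(P)=\frac md\big(P^\top+(\operatorname{tr}P)I\big)$.

**Lemma A.1.** *With probability tending to one, $\|T-\bar T\|\le2\sqrt m+5m^{1/3}+o(1)$.*

*Proof.* Let $Y=D_1\otimes D_1-\mathbb E[D_1\otimes D_1]$. Let $Y_G$ be an independent centered Gaussian matrix whose entries have the same covariance as those of $Y$. For $q=2\lceil\log^2d\rceil$, use the norm $\|B\|_q=(\mathbb E\,\tau_{d^2}(B^q))^{1/q}$.

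Covariances of GOE entries are nonnegative. By Wick's formula, so are all joint cumulants of the entries of $Y$. Passing from $Y$ to $(T-\bar T)/\sqrt m$ multiplies the cumulants of order $n$ by $m^{1-n/2}$, which is at most $m^{-n/6}$ for $n\ge3$. These cumulants are therefore dominated, at every order, by those of $Y_G+m^{-1/6}Y$. Trace moments are polynomials in the cumulants with nonnegative coefficients, so
$$m^{-1/2}\|T-\bar T\|_q\le\|Y_G\|_q+m^{-1/6}\|Y\|_q.$$

Gaussian concentration of $\|D_1\|$ around $2+o(1)$, together with $\|\mathbb E[D_1\otimes D_1]\|=1+1/d$, gives $\|Y\|_q\le5+o(1)$.

Bandeira et al. (2023, Lemma 2.5 and Theorem 2.7) prove that
$$\|Y_G\|_q\le2\sigma+2(q/2)^{3/4}\sqrt{\sigma v},$$
where $\sigma^2=\|\mathbb EY^2\|$ and $v^2=\sup_{\|B\|_F=1}\operatorname{Var}\langle B,Y\rangle$. Wick's formula gives
$$(\mathbb EY^2)(P)=(1+d^{-1})^2P+(d^{-1}+d^{-2})P^\top+d^{-2}(P+P^\top),$$
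so $\sigma\to1$.

Up to a constant, $\langle B,Y\rangle$ is a quadratic form in $\operatorname{vec}D_1$ whose matrix has Frobenius norm at most one. That Gaussian vector has covariance at most $(2/d)I$, so $v^2\le8/d^2$. Hence $\|Y_G\|_q\le2+o(1)$.

Finally, for fixed $\delta>0$, Markov's inequality bounds the probability that $\|T-\bar T\|>(1+\delta)\|T-\bar T\|_q$ by $d^2(1+\delta)^{-q}\to0$. ∎

Now fix the $D_j$, and let $P$ be a nonzero exact augmentation. Then
$$0=\sum_j\operatorname{tr}\big(D_j\,\mathbb E[PD_jP^\top]\big)=\mathbb E\langle P,TP\rangle\ge\frac md(\mathbb E\operatorname{tr}P)^2-\Big(\frac md+\|T-\bar T\|\Big)\mathbb E\|P\|_F^2.$$
Its retention is therefore
$$\frac{2\,\mathbb E\operatorname{tr}P-\mathbb E\|P\|_F^2}{d}\le\frac{(\mathbb E\operatorname{tr}P)^2}{d\,\mathbb E\|P\|_F^2}\le\frac1d+\frac{\|T-\bar T\|}m.$$
Lemma A.1 finishes the proof. ∎

### A.5 Deterministic Erasers: Theorem 3.1(a)

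We apply Lemma 2.5.

**Upper bound.** Consider pairs consisting of an $r$-dimensional subspace and $m$ quadratic forms that vanish on it. They form a manifold of dimension
$$r(d-r)+m\dim\mathrm{Sym}_d-mr(r+1)/2.$$
If $d-r<m(r+1)/2$, its projection to $\mathrm{Sym}_d^m$ has measure zero. So almost surely every admissible subspace has $r\le2d/(m+2)=2d/(k+1)$.

**Lower bound.** Fix $\delta>0$. We choose vectors one at a time while maintaining a subspace $H$, initially $\mathbb R^d$. Conditional on everything revealed, the compressions $B_j$ of $D_j$ to $H$ will be independent GOE matrices with the original entry variances.

Suppose $n=\dim H\ge\delta d$. Choose a unit vector $x\in H$, reveal the vectors $B_jx$, and put $g_j=B_jx-(x^\top B_jx)x$. By Gaussian tail bounds, with probability $1-o(1/d)$ we have
$$\|B_j\|\le3,\qquad|x^\top B_jx|\le d^{-1/4},\qquad\Big|\langle g_i,g_j\rangle-\frac nd\mathbf 1_{i=j}\Big|\le d^{-1/4}.$$

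Next reveal the vectors $B_jg_i$. For $v=x+\sum_it_ig_i$,
$$v^\top B_jv=x^\top B_jx+2\sum_i\langle g_j,g_i\rangle t_i+\sum_{i,l}t_it_l\,g_i^\top B_jg_l.$$
Set these $m$ expressions to zero and solve for the linear term. For large $d$, the resulting fixed-point map is a contraction of the ball $\|t\|\le d^{-1/5}$ into itself. This gives a nonzero $v$, determined by the revealed data, with $v^\top D_jv=0$ for all $j$.

Replace $H$ by the orthogonal complement, within $H$, of $x$, the $g_j$ and the $B_jv$. This removes at most $2m+1=2k-1$ dimensions. The new subspace is determined by the revealed data and is orthogonal to every queried vector, so orthogonal invariance preserves the conditional GOE property. Every later vector $v'$ satisfies $v'\perp v$ and $v'^\top D_jv=0$.

With probability tending to one, all steps succeed until $\dim H<\delta d$. The chosen vectors span a subspace of dimension at least $(1-\delta)d/(2k-1)$ on which every form in $\mathcal D$ vanishes. Letting $\delta\downarrow0$ completes the proof. ∎
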